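# A Short Proof of the Limit Theorem for the Semi-Bayesian Nonparametric Estimator of the Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) compares data with a model that can only be simulated. Fazeli-Asl, Zhang and Lin estimate it through a finite approximation of a Dirichlet process posterior. Their main theorem gives the limits of this estimator, almost surely and in expectation, as the prior concentration or the sample size grows. We give a simpler proof. The posterior ignores the order of the observations, so we relabel the sample to make the resampled points come first. The atoms of the approximation are then eventually constant, and only the weights need to converge. The limits in expectation follow from Pythagoras' theorem. The argument treats the prior and the posterior together and needs neither continuity nor universality of the kernel.

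## 1 Introduction

Fazeli-Asl, Zhang and Lin (2024), abbreviated FZL, introduced a semi-Bayesian nonparametric (semi-BNP) estimator of the MMD for goodness-of-fit testing and for training generative networks. Its justification is their Theorem 2, which describes the posterior estimator under a very informative prior and under a very large sample. Their Theorem 1 is the counterpart for the prior. Our numbering and comments refer to the arXiv version of their paper.

The estimator is built from random weights and random atoms, and the original proof follows both to their limits. It handles the weights and their pairwise products with Chebyshev's inequality and the Borel–Cantelli lemma. It handles the atoms with the Glivenko–Cantelli theorem, continuous mapping and dominated convergence. The kernel sums are compared term by term, first for the prior and then for the posterior. We know of no other proof.

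In this paper, we remove the limit of the atoms from the argument. A fixed number $N$ of draws from a large sample rarely contains a repeated index. By exchangeability, $N$ distinct observations may as well be called $X_1,\ldots,X_N$. After this relabelling, the estimator is eventually one fixed quadratic polynomial in the weights. The whole theorem then reduces to the strong law of large numbers and one orthogonality identity.

Section 2 recalls the estimator and the earlier ideas that we use. Section 3 gives the relabelling construction and states the results, and Section 4 concludes. Complete proofs are in the supplementary material. They use no result of FZL.

## 2 Previous Work

### 2.1 Maximum Mean Discrepancy Measure

Let $k$ be a measurable positive definite kernel on $\mathbb R^d$ with $|k|<K$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space. The mean embedding $\mu_P\in\mathcal H_k$ of a distribution $P$ is defined by $\langle\mu_P,h\rangle=\int h\,dP$. It is affine in $P$ and satisfies $\|\mu_P\|^2\le K$. As in Gretton et al. (2012),

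$$
\mathrm{MMD}^2(P,Q)=\|\mu_P-\mu_Q\|^2=\iint k\;d(P-Q)\,d(P-Q). \tag{1}
$$

For $A\sim G$, we write

$$
v(G)=E\|k(A,\cdot)-\mu_G\|^2=E\,k(A,A)-\|\mu_G\|^2\in[0,K).
$$

Computing a mean squared MMD by orthogonality is standard. See Chérief-Abdellatif and Alquier (2020) for equal weights, Dellaporta et al. (2022) for related bounds with Dirichlet weights, and Schötz (2026) for an extension beyond Hilbert spaces. FZL use a bound of this kind in their Lemma 4. Our identity (6) is a regrouped form of their expansion of the expectation.

### 2.2 Bayesian Methods: The Dirichlet Process and Resampling

Let $X_1,X_2,\ldots$ be i.i.d. from $F_1$, let $Y_1,Y_2,\ldots$ be i.i.d. from $F_2$, and let $V_1,V_2,\ldots$ be i.i.d. from a base measure $H$. The three sequences are independent. The empirical distributions of their initial segments are denoted by $F_{1,n}$, $F_{2,m}$ and $H_N$.

A Dirichlet process prior $DP(a,H)$ is updated by $n$ observations to $DP(c,H^*)$ (Ferguson, 1973), where

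$$
c=a+n,\qquad H^*=\frac{aH+nF_{1,n}}{c}.
$$

We allow any $a\ge0$ and $n\ge0$ with $c>0$, so that $n=0$ gives the prior. The approximation of Ishwaran and Zarepour (2002) is

$$
F^{pos}_{1,N}=\sum_{\ell=1}^N J_\ell\,\delta_{V^*_\ell},\qquad
(J_1,\ldots,J_N)\sim\mathrm{Dirichlet}\Big(\frac cN,\ldots,\frac cN\Big),\qquad
V_\ell^*\overset{i.i.d.}{\sim}H^*. \tag{2}
$$

Given the sample, the weight vector, the atoms and the $Y_j$ are independent. The semi-BNP estimator, written $\mathrm{MMD}^2_{\mathrm{BNP}}(F^{pos}_{1,N},F_{2,m})$ by FZL, is

$$
D=\mathrm{MMD}^2(F^{pos}_{1,N},F_{2,m}).
$$

Its expectation for a given sample is denoted by $E_*(D)$. This depends on the sample only through $F_{1,n}$.

We borrow two classical ideas. First, Dirichlet weights are normalized increments of a gamma process (Ferguson, 1973; Kingman, 1975). Second, a few draws with replacement are nearly draws without replacement (Freedman, 1977). This fact underlies the finite de Finetti theorem of Diaconis and Freedman (1980) and is familiar from the $m$ out of $n$ bootstrap (Bickel et al., 1997). We use it here in a pathwise form.

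## 3 Limits of the Semi-BNP MMD Estimator

Formula (2) specifies a law for each pair $(a,n)$. An almost sure limit also requires a joint realization for different pairs, and independent redrawing does not work (Supplement B). FZL leave this realization implicit when they pass from convergence of $H^*$ to convergence of the atoms. We specify it as follows.

Let $U_1,U_2,\ldots$ be i.i.d. uniform on $(0,1)$. Let $\Gamma$ be a standard gamma process: it starts at $0$, is nondecreasing, and has independent increments $\Gamma(t)-\Gamma(s)\sim\mathrm{Gamma}(t-s,1)$. Take $U$ and $\Gamma$ independent of each other and of the three sequences above. For a permutation $\pi$ of $\{1,\ldots,n\}$, put

$$
J_\ell=\frac{\Gamma(\ell c/N)-\Gamma((\ell-1)c/N)}{\Gamma(c)},\qquad
R_\ell=\lceil cU_\ell\rceil,\qquad
V^*_\ell=\begin{cases}X_{\pi(R_\ell)},&R_\ell\le n,\\ V_\ell,&R_\ell>n.\end{cases} \tag{3}
$$

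With $\pi$ equal to the identity, this is the usual way to simulate (2). We choose $\pi$ differently.

**Relabelling.** If $R_1,\ldots,R_N$ are distinct and at most $n$, let $\pi$ be the lexicographically first permutation with $\pi(R_\ell)=\ell$ for all $\ell\le N$. Otherwise let $\pi$ be the identity.

The list $X_{\pi(1)},\ldots,X_{\pi(n)}$ is the observed sample in another order. It is still i.i.d. from $F_1$, and given this list, (3) has exactly the law (2) (Proposition 4). We can now state Theorem 2 of FZL, with weaker assumptions on the kernel.

**Theorem 1.** *Let $k$ be a measurable positive definite kernel with $|k|<K$, and realize $D$ by (3) with the relabelling above.*

*i. As $a\to\infty$ with $n$ fixed (informative prior):*

- *a. $D\xrightarrow{a.s.}\mathrm{MMD}^2(H_N,F_{2,m})$ for fixed $N$ and $m$;*
- *b. $E_*(D)\to\mathrm{MMD}^2(H,F_2)$ for every sample, when also $N,m\to\infty$.*

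*ii. As $n\to\infty$ with $a$ fixed (consistency):*

- *a. $D\xrightarrow{a.s.}\mathrm{MMD}^2(F_{1,N},F_{2,m})$ for fixed $N$ and $m$;*
- *b. $E_*(D)\to\mathrm{MMD}^2(F_1,F_2)$ for almost every data sequence, when also $N,m\to\infty$.*

The limits in parts (b) are joint limits, with no restriction on relative rates, and they do not depend on the realization. Since $0\le D\le4K$, they hold for the unconditional expectation too. Part i(a) holds for every sample and every choice of $\pi$, including the identity.

In ii(a), $F_{1,N}$ has its literal meaning, the empirical distribution of the first $N$ observations. The statement of FZL also admits a second reading, in which one conditions on the entire ordered data sequence and $F_{1,N}$ comes from fresh draws from $F_1$. For completeness we cover this reading as well, under their assumption that $k$ is continuous. Theorem 1 does not depend on it.

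**Proposition 2.** *Suppose that $k$ is also continuous. Then $\pi$ can be chosen as a function of $X_1,\ldots,X_n$ alone, so that (3) has the law (2) given the entire data sequence and, for fixed $a,N,m$,*

$$
D\xrightarrow{a.s.}\mathrm{MMD}^2\Big(\frac1N\sum_{\ell=1}^N\delta_{Z_\ell},\,F_{2,m}\Big)\quad\text{as }n\to\infty .
$$

*Here $Z_1,\ldots,Z_N$ are i.i.d. from $F_1$ and independent of the $X_j$ and $Y_j$.*

The next corollary recovers Theorem 1 and Corollary 3 of FZL, and lowers their constant $3K$ to $2K$.

**Corollary 3.** *Under the assumptions of Theorem 1:*

*i. The prior estimator ($n=0$) has the limits i(a) and i(b). For all $a>0$ and all $N,m$, it satisfies $E(D)<\mathrm{MMD}^2(H,F_2)+2K$.*

*ii. Suppose that the MMD separates distributions, which is the role of universality in FZL. Then the limit in i(b) is zero exactly when $H=F_2$, and the limit in ii(b) is zero exactly when $F_1=F_2$.*

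## 4 Conclusion

After relabelling, the atoms of the finite Dirichlet posterior are eventually $V_1,\ldots,V_N$ when the prior dominates, and eventually $X_1,\ldots,X_N$ when the data dominate. These are equalities, so the topology of the sample space plays no part, and Theorem 1 holds on any measurable space with the same proof. The almost sure argument also applies to any other discrepancy that is continuous in the weights when the atoms are fixed.

## References

Bickel, P. J., Götze, F., and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statistica Sinica*, 7:1–31.

Chérief-Abdellatif, B.-E. and Alquier, P. (2020). MMD-Bayes: robust Bayesian estimation via maximum mean discrepancy. *Symposium on Advances in Approximate Bayesian Inference*. arXiv:1909.13339.

Dellaporta, C., Knoblauch, J., Damoulas, T., and Briol, F.-X. (2022). Robust Bayesian inference for simulator-based models via the MMD posterior bootstrap. *AISTATS*, PMLR 151. arXiv:2202.04744.

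Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability*, 8:745–764.

Fazeli-Asl, F., Zhang, M. M., and Lin, L. (2024). A semi-Bayesian nonparametric estimator of the maximum mean discrepancy measure: applications in goodness-of-fit testing and generative adversarial networks. *Transactions on Machine Learning Research*. arXiv:2303.02637.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1:209–230.

Freedman, D. (1977). A remark on the difference between sampling with and without replacement. *Journal of the American Statistical Association*, 72:681.

Ishwaran, H. and Zarepour, M. (2002). Exact and approximate sum representations for the Dirichlet process. *Canadian Journal of Statistics*, 30:269–283.

Kingman, J. F. C. (1975). Random discrete distributions. *Journal of the Royal Statistical Society, Series B*, 37:1–22.

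Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Skorokhod, A. V. (1956). Limit theorems for stochastic processes. *Theory of Probability and Its Applications*, 1:261–290.

---

# Supplementary Material

## A Technical Proofs

### A.1 Two Properties of the Finite Approximation

**Proposition 4.** *Under the relabelling, the variables $\tilde X_j=X_{\pi(j)}$, $j\le n$, are i.i.d. from $F_1$ and have empirical distribution $F_{1,n}$. Given them, (3) has the law (2) and is independent of the $Y_j$.*

**Proof.** The permutation depends only on $U$, and a fixed permutation preserves both the law and the empirical distribution of an i.i.d. sample. So $\tilde X$ is i.i.d. from $F_1$ and independent of $(U,V,Y,\Gamma)$.

Each $R_\ell$ takes each of the values $1,\ldots,n$ with probability $1/c$, and exceeds $n$ with probability $a/c$. Given $\tilde X$, the atoms are therefore i.i.d. from $c^{-1}(\sum_j\delta_{\tilde X_j}+aH)=H^*$, and they depend only on $(U,V)$. The weights depend only on $\Gamma$. They are independent $\mathrm{Gamma}(c/N,1)$ variables divided by their sum, so they have the required Dirichlet law. ∎

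**Proposition 5.** *Let $A_1,\ldots,A_N$ be i.i.d. from $G$, and let $w$ be an independent random probability vector. For any fixed distribution $Q$,*

$$
E\,\mathrm{MMD}^2\Big(\sum_\ell w_\ell\delta_{A_\ell},Q\Big)=\mathrm{MMD}^2(G,Q)+v(G)\,E\sum_\ell w_\ell^2. \tag{4}
$$

**Proof.** The left side is $E\|\mu_G-\mu_Q+\sum_\ell w_\ell\xi_\ell\|^2$, where $\xi_\ell=k(A_\ell,\cdot)-\mu_G$. Given $w$, the $\xi_\ell$ are independent and centred, so all cross terms vanish. Finally, $E\|\xi_\ell\|^2=v(G)$. ∎

### A.2 Proof of Theorem 1

**Parts (a).** In both regimes $c\to\infty$. Almost surely $\Gamma(t)/t\to1$, by the strong law at integer $t$ and monotonicity in between. Hence

$$
J_\ell\longrightarrow\frac{\ell}{N}-\frac{\ell-1}{N}=\frac1N. \tag{5}
$$

Also $R_\ell/c\to U_\ell$, and almost surely $U_1,\ldots,U_N$ are distinct points of $(0,1)$.

- If $a\to\infty$, then $n/c\to0$. Eventually every $R_\ell$ exceeds $n$, so $V^*_\ell=V_\ell$.
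- If $n\to\infty$, then $n/c\to1$. Eventually the $R_\ell$ are distinct and at most $n$, so $V_\ell^*=X_{\pi(R_\ell)}=X_\ell$.

From then on the atoms are fixed, and by (1), $D$ is a fixed quadratic polynomial in the weights. By (5) it converges to its value at equal weights. This value is $\mathrm{MMD}^2(H_N,F_{2,m})$ in the first case and $\mathrm{MMD}^2(F_{1,N},F_{2,m})$ in the second.

**Parts (b).** The Dirichlet second moment is $EJ_\ell^2=(c/N)(c/N+1)/(c(c+1))$. Apply (4) to $F^{pos}_{1,N}$ with the $Y_j$ fixed, and then to $F_{2,m}$. This gives

$$
E_*(D)=\|\mu_{H^*}-\mu_{F_2}\|^2+\frac{c/N+1}{c+1}\,v(H^*)+\frac{v(F_2)}m. \tag{6}
$$

The sum of the last two terms lies between $0$ and $K(1/N+1/c+1/m)$, so it tends to zero. The vector

$$
\mu_{H^*}=\frac ac\,\mu_H+\frac nc\,\mu_{F_{1,n}}
$$

does not depend on $N$ or $m$. It tends to $\mu_H$ as $a\to\infty$, which proves i(b). It tends to $\mu_{F_1}$ almost surely as $n\to\infty$, by the strong law for the bounded vectors $k(X_j,\cdot)$, which proves ii(b). ∎

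For completeness, here is the classical proof of that strong law. Put $S_n=n(\mu_{F_{1,n}}-\mu_{F_1})$. By (4), $E\|S_n/n\|^2\le K/n$. Thus $\sum_r\|S_{r^2}/r^2\|^2$ has finite mean, and its terms tend to zero almost surely. For $r^2\le n<(r+1)^2$, we have $\|S_n\|/n\le\|S_{r^2}\|/r^2+4\sqrt K/r\to0$.

### A.3 Proof of Proposition 2

We sort the sample. This is the familiar quantile proof of the representation theorem of Skorokhod (1956), carried to $\mathbb R^d$ by the digit interleaving behind Lebesgue's space-filling curve.

Identify $\mathbb R^d$ with $(0,1)^d$ by a homeomorphism. Write the coordinates of $x$ in binary, avoiding expansions that end in all ones. Interleave their digits into $b_1,b_2,\ldots$, and set $s(x)=2\sum_r b_r3^{-r}$. The map $s$ is Borel. Its range is also Borel, since it consists of the Cantor points for which each of the $d$ digit strings contains a one and infinitely many zeros. If $|s(x)-s(y)|<3^{-r}$, the first $r$ digits agree. So $s$ has a continuous inverse on its range.

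Let $\pi$ sort $X_1,\ldots,X_n$ by increasing $s$, breaking ties by index. Given the data sequence, $\pi$ is fixed, so (3) has the law (2). Let $T$ be the distribution function of $s(X_1)$, let $T_n$ be its empirical version, and put $q(u)=\inf\{t:T(t)\ge u\}$. Since $q(U_\ell)$ has the law of $s(X_1)$, the variables $Z_\ell=s^{-1}(q(U_\ell))$ are almost surely defined and are i.i.d. from $F_1$.

Almost surely the monotone function $q$ is continuous at $U_\ell$, and $T_n\to T$ at every rational. Any rationals $t<q(U_\ell)<t'$ then satisfy $T(t)<U_\ell<T(t')$. Since $R_\ell/n\to U_\ell$, eventually

$$
T_n(t)<R_\ell/n<T_n(t').
$$

This gives $R_\ell\le n$ and $t<s(V_\ell^*)\le t'$. Hence $s(V^*_\ell)\to s(Z_\ell)$, and so $V_\ell^*\to Z_\ell$. The result follows from (1), (5) and the continuity of $k$. ∎

### A.4 Proof of Corollary 3

For (i), take $n=0$ in Theorem 1 and in (6). Then $H^*=H$, and each of the last two terms of (6) is less than $K$. Part (ii) is read off from the limits in Theorem 1. ∎

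## B The Meaning of Almost Sure Convergence

One example shows why a realization must be specified, and why the two readings of ii(a) are separate. Take $N=1$, $a=0$, $F_1$ uniform on $\{0,1\}$, $F_2=\delta_0$, and a Gaussian kernel. Then $D=\kappa V_1^*$, where $\kappa=\mathrm{MMD}^2(\delta_1,\delta_0)>0$.

Suppose that, given the data, the atom is redrawn independently for each $n$. The probability of each value tends to $1/2$, so both values occur infinitely often, and $D$ almost surely has no limit. Thus ii(a) cannot hold for every realization.

Now suppose only that $V_1^*$ has law $F_{1,n}$ given the ordered list $X_1,\ldots,X_n$. Then $\Pr(V_1^*\ne X_1)=(n-1)/(2n)$, so $D$ does not converge to $\kappa X_1=\mathrm{MMD}^2(F_{1,1},F_{2,m})$, even in probability. One may therefore have the first $N$ observations in the limit, as in Theorem 1, or condition on the original order of the data, as in Proposition 2. In general no realization does both.
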